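\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\ze}{\zeta}
\newcommand{\Z}{{\bf Z}}
\newcommand{\R}{{\bf R}}
\newcommand{\bfE}{{\bf E}}
\newcommand{\bfP}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1:}\ }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Ground states, spanning forests and stochastic symmetry in a
nearest-neighbour planar Potts-Hopfield model at $q=\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $q\to\infty$ limit of the nearest-neighbour Hopfield model with
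planar Potts spins and a two-component pattern uniform on the circle, which is the
discrete Gaussian model on a disordered substrate. For every $d\ge2$ we classify
its ground states of sublinear growth on $\Z^d$, up to sets of density zero. For
$d\le4$ they all have the same gradient outside such a set. For $d\ge5$ there is a
circle of mutually incongruent ground states, and every ground state of sublinear
growth agrees locally with one of them around a set of sites of density one. Going
around the circle flips the trees of a uniform spanning forest at independent
uniform angles. The periodic metastate is a point mass for $d\le4$ and is uniform
on the circle for $d\ge5$. All results are at zero temperature.
\end{abstract}

\section{Introduction}

This paper determines in which dimensions a stochastic symmetry produces infinitely
many ground states in a short-range model of Hopfield type. A stochastic symmetry
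preserves the law of the disorder but not its realizations. Bovier, van Enter and
Niederhauser \cite{BvEN} showed that the rotation symmetry of two Gaussian patterns
is broken in the mean-field Hopfield model: there is a circle of states, and the
pair seen in a large volume depends chaotically on that volume. Van Enter and
Schaap \cite{vES} studied the same mechanism for Potts spins. Behind both papers
lies a question about finite dimensions. Does a short-range disordered system have
one state up to symmetry, as in the droplet theory \cite{HF}, or infinitely many,
as in the chaotic pairs picture of Newman and Stein \cite{NS2}? Compare also
\cite{WF}.

We place the model on $\Z^d$ with nearest-neighbour couplings, take planar Potts
spins and patterns of unit length, and send the number $q$ of spin values to
infinity before the volume. The result is known as the discrete Gaussian, or
solid-on-solid, model on a disordered substrate \cite{TD,RB}. We find that each of
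the two pictures describes its ground states in a range of dimensions. Call a
ground state flat if it grows sublinearly.

For $2\le d\le4$, any two flat ground states have the same gradient outside a set
of density zero. In the language of \cite{HF}, no two of them are incongruent. This
includes states selected by disorder-dependent boundary conditions. Up to the exact
symmetry there is exactly one translation-covariant flat ground state (theorem
\ref{low}).

For $d\ge5$ there is a circle of translation-covariant flat ground states, any two
of which disagree on a positive, explicit density of edges. There are no other
translation-covariant flat ones, and an arbitrary flat ground state looks locally
like a point of the circle around almost all sites (theorem \ref{high}). Periodic
boundary conditions select a uniformly distributed point of the circle, and show
chaotic size dependence (theorem \ref{meta}).

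The reason is an exact identity (theorem \ref{finite}). When the boundary angle is
turned, the ground state changes by a sequence of jumps. The sets which jump are
distributed as the trees of the wired uniform spanning forest, and they jump at
independent uniform angles. Thus the Imry-Ma dimension four coincides with the
dimension above which, by Pemantle's theorem \cite{P}, that forest has infinitely
many trees.

The closest earlier result known to us is due to Newman and Stein \cite{NS}. They
related the ground states of a highly disordered spin glass, whose couplings scale
with the volume, to the trees of the {\em minimal} spanning forest; see also
\cite{JR}. In our model the law of the disorder is fixed. For the Edwards-Anderson
model on the half-plane, a uniqueness theorem was proved in \cite{ADNS}. The
threshold $d=4$ for continuous symmetries appears in \cite{AW} and, for the
localization of surfaces in a random environment, in \cite{DEHP}, whose fluctuation
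argument we borrow. Our proof of the exact identity builds on the description of
ground states by flows \cite{RB}, and on the geometry of the Voronoi cells of graph
lattices and their decomposition by spanning trees \cite{BHN,dJS}. The identity is
an equilibrium counterpart of the known relations between spanning trees,
sandpiles and {\em driven} charge density waves \cite{MD,Ga,NM}. We prove nothing
here about finite $q$ or positive temperatures.

\section{Notations and definitions}

Let $d\ge2$ and $\La_N=\{-N,\dots,N\}^d$. We write $|x|$ for the sup norm,
$\partial\La$ for the outer vertex boundary of $\La$, and $\av_R$ for the average
over $|x|<R$. The density of a set of sites or edges is the limit of its fraction
in $\La_N$. A {\em flow} is a function on nearest-neighbour pairs with
$g_{xy}=-g_{yx}$. We put
\[\nabla\phi_{xy}=\phi_x-\phi_y,\qquad \dv g(x)=\sum_{y\sim x}g_{xy},\qquad
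\Delta=\dv\nabla .\]
Sums over edges count each edge once. Constants $C$ depend only on $d$.

Let the patterns $\xi_x=\xi^1_x+i\xi^2_x$ be independent and uniform on the unit
circle, and let $\sigma_x\in\Z/q\Z$. The planar Potts-Hopfield Hamiltonian is
\[-\sum_{xy}\mbox{Re}\left[\xi_x\bar\xi_y\,e^{2\pi i(\sigma_x-\sigma_y)/q}\right].\]
For $q=2$ this is the two-pattern Hopfield interaction. For $q>2$ it differs from
the Kronecker delta interaction of \cite{vES}. Write
$\xi_xe^{2\pi i\sigma_x/q}=e^{2\pi i\phi_x/q}$, subtract a constant, multiply by
$(q/2\pi)^2$ and let $q\to\infty$. This leads to the model of this paper:
\begin{equation}\label{H}
H(\phi)=\frac12\sum_{xy}(\phi_x-\phi_y)^2,\qquad \phi_x\in\al_x+\Z,
\end{equation}
with the $\al_x$ independent and uniform on $\R/\Z$. The {\em exact symmetry} is
$\phi\to\phi+1$. Two configurations for the same $\al$ lie in one orbit of it if
and only if their gradients agree. The {\em stochastic symmetry} is the rotation
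$(\al,\phi)\to(\al+s,\phi+s)$, $s\in\R$.

A configuration on $\Z^d$ is a {\em ground state} if no change at finitely many
sites lowers its energy. It is {\em flat} if
\[\sum_{x\in\La_N}\phi_x^2=o(N^{d+2}).\]
Ground states with any other fixed slope $v$ become flat ones if $\al_x$ is
replaced by $\al_x-v\cdot x$, which does not change the law of the disorder. A
{\em stationary ground state} is a random flat ground state $\psi$, possibly
depending on extra randomness, for which the law of $(\al,\nabla\psi)$ is
translation invariant.

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $\nabla\phi$ is stationary and square integrable, and
$\av_R\nabla\phi\to0$ in $L^2$ in each coordinate direction, then $\phi$ is a.s.\
flat. (This is the sublinearity of correctors. The ergodic theorem and Rellich's
theorem give the bound for $\phi-\av_N\phi$, and comparison of dyadic scales gives
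$\av_N\phi=o(N)$.)
\item[(F2)] If $(\al,Y_N)\to(\al,Y(\al))$ in law, with $Y$ measurable, then
$Y_N\to Y(\al)$ in probability.
\item[(F3)] The {\em wired spanning tree} of $\La$ is a uniform spanning tree of
the graph in which $\partial\La$ is identified to one vertex. Its restriction to
$\La$ consists of {\em trees}, each attached to $\partial\La$ by one edge. For
$\La=\La_N$ this forest $F_N$ converges in law to a forest $F$, which is invariant
under the lattice symmetries and ergodic under translations. It is a single tree
for $d\le4$ and has infinitely many trees for $d\ge5$. Every tree is infinite and
has one end \cite{P,BLPS}.
\end{itemize}
For Wilson's algorithm and the matrix-tree theorem we refer to \cite{LP}.

Finally, a {\em certificate} for $\phi$ is a flow $g$ with $|g|\le\frac12$ and
$\dv g=\Delta\phi$. For an integer-valued $u$ of finite support, summation by parts
gives
\begin{equation}\label{cert}
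H(\phi+u)-H(\phi)=\sum_ek_e(\nabla u_e),\qquad k_e(n)=g_en+\tfrac12n^2 .
\end{equation}
For integers $n$ we have
\begin{equation}\label{slack}
k_e(n)\ge(\tfrac12-|g_e|)\,\one\{n\ne0\}.
\end{equation}
Hence a configuration with a certificate is a ground state. The same holds in a
finite $\La$ with arbitrary real boundary values, if $\dv g=\Delta\phi$ in $\La$.
There the ground state is unique if every site is joined to $\partial\La$ by edges
with $|g_e|<\frac12$.

\section{Ground states}

We begin with the exact solution in a finite volume, and then pass to $\Z^d$.

\subsection{Ground states in a finite volume}

\begin{theorem}\label{finite}
Let $\La\subset\Z^d$ be finite and $B\subset\partial\La$. Consider (\ref{H}) in
$\La$, with boundary values $t$ on $B$ and $0$ on $\partial\La\setminus B$. Take
the wired spanning tree of $\La$, and give the trees attached to $B$ independent
labels, uniform on $(0,1)$. Write $U_x$ for the label of the tree of $x$. These
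objects can be coupled with $\al$ so that a.s., for every $t\in[0,1]$ which is not
a label, the ground state $\phi^t$ is unique and
\[\phi^t_x-\phi^0_x=\one\{\mbox{the tree of $x$ is attached to $B$, and }U_x\le t\},
\qquad x\in\La .\]
\end{theorem}

\pf{Proof} We build a ground state and its disorder from the tree, and then show
that this disorder has the right law. Only edges with an endpoint in $\La$ are
considered.

Let $A_1,\dots,A_m$ be the vertex sets of the trees attached to $B$. Let $A_0$
consist of the other sites of $\La$ together with $\partial\La\setminus B$, and put
$U=1$ on $A_0$. An edge is {\em internal} if both endpoints lie in the same $A_i$,
$i\ge0$. In this proof $F$ denotes the spanning tree without its $m$ edges into
$B$. If $b_i$ is the number of lattice edges from $A_i$ to $B$, the matrix-tree
theorem gives
\begin{equation}\label{PF}
\bfP(F)=\frac{b_1\cdots b_m}{\det\Delta_\La},
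\end{equation}
where $\Delta_\La$ is the Laplacian with zero boundary values.

Take two further independent flows $\gamma$ and $\la$, whose values on different
edges are independent and uniform on $(-\frac12,\frac12)$. Choose $\pi$ with
$\nabla\pi=\la$ on $F$ and $\pi=0$ on $\partial\La\setminus B$. Almost surely
$\la\ne\nabla\pi$ on the internal edges outside $F$, for every $F$. We fix such a
$\la$. Define
\begin{equation}\label{g}
g_{xy}=\begin{cases}
\gamma_{xy}& xy\in F,\\
\frac12\sgn(\la-\nabla\pi)_{xy}& xy\mbox{ internal, not in }F,\\
\frac12\sgn(U_x-U_y)& x\in A_i,\ y\in A_j,\ i\ne j,\\
U_x-\frac12& x\in\La,\ y\in B .
\end{cases}
\end{equation}
Put $\phi^0=\Delta_\La^{-1}\dv g$ and $\al=\phi^0\bmod1$. We discard the null set
on which two labels coincide.

{\em The ground states.} Let $n^t_x=\one\{U_x\le t\}$ on $A_1\cup\dots\cup A_m$,
let $n^t=0$ on $A_0$, and let $n^t=t$ on $B$. Then $g+\nabla n^t$ is a certificate
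for $\phi^0+n^t$. Indeed, on internal edges it equals $g$. On an edge between two
classes with $U_x<U_y$ it equals $-\frac12+n^t_x-n^t_y=\pm\frac12$. On an edge into
$B$ it equals $U_x+n^t_x-t-\frac12\in[-\frac12,\frac12]$. This last value lies in
the open interval if $x\notin A_0$ and $t\ne U_x$. So if $t$ is not the label of
one of $A_1,\dots,A_m$, then $\phi^0+n^t$ is the unique ground state for $\al$.

{\em The map $(F,\gamma|_F,U)\mapsto\al$ is injective.} By uniqueness, $\al$
determines $\phi^0$, and it determines $n^t$ for all but finitely many $t$. Hence
it determines the classes, their labels, and $g$ on the edges which are not
internal. It therefore also determines the divergence in $\La$ of the internal part
of $g$. Consider all flows $h$ on the internal edges which have this divergence and
satisfy $|h|\le\frac12$. For these,
\[\sum_e\la_eh_e=\sum_{x\in\La}\pi_x\dv h(x)+\sum_{e\notin F}(\la-\nabla\pi)_eh_e .\]
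The first sum on the right is fixed. The second is maximal exactly when $h=g$
outside $F$, and then the divergence forces $h=g$ on $F$ too. So the internal part
of $g$ is the unique maximizer of the left side, and is determined by $\al$.
Finally $F$ is the set of internal edges with $|g_e|<\frac12$.

{\em The Jacobian.} Fix $F$ and the order of the labels. The map from the $|\La|$
variables $(\gamma|_F,U)$ to $\dv g$ is affine. The column of an edge of $F$ is its
incidence vector. Modulo those columns, the column of the $i$-th label is $b_i$
times the unit vector of any site of $A_i$. The incidence matrix of a spanning tree
has determinant $\pm1$. Thus the map to $\phi^0$ has Jacobian
$b_1\cdots b_m/\det\Delta_\La$, which is exactly (\ref{PF}).

By the last two steps, the law of $\al$ is Lebesgue measure on $(\R/\Z)^\La$
restricted to the image of our map. It has total mass one, so it is uniform.\done

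The case $t=1$ describes the domain wall caused by a unit step in the boundary
values. By Wilson's algorithm, the probability that $x$ lies on the raised side is
the harmonic measure of $B$ seen from $x$. If $d=2$, $\La$ is a box and $B$ is an
arc, then the wall crosses no edge of the spanning tree. It is therefore the path
between the ends of $B$ in the dual tree, that is, a loop-erased random walk on the
dual grid. This sheds light on the simulations of \cite{SKSR}, which found the
dimension $1.25$ together with Schramm's left-passage formula for $\kappa=4$. The
first is the exponent of loop-erased walk \cite{K}, and the second is harmonic
measure.

\subsection{Ground states in the infinite volume}

Let $\phi^t_N$, $t\in\R$, be the ground state in $\La_N$ with constant boundary
value $t$, chosen right-continuous in $t$. Theorem \ref{finite} with
$B=\partial\La_N$, together with the exact symmetry, gives
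$\phi^t_N=\phi^0_N+\lfloor t-U\rfloor+1$. Our main results on the model (\ref{H})
are the following.

\begin{theorem}\label{low}
Let $2\le d\le4$. There is a measurable, translation-covariant $\eta=\eta(\al)$
which is a.s.\ the gradient of a flat ground state and has these properties.
\begin{itemize}
\item[(a)] For every edge $e$,
$\bfP((\nabla\phi^t_N)_e=\eta_e\mbox{ for all }t)\to1$.
\item[(b)] For a.e.\ $\al$, every flat ground state has gradient $\eta$ outside a
set of edges of density zero.
\item[(c)] Every stationary ground state has gradient $\eta$ a.s.
\end{itemize}
\end{theorem}

\begin{theorem}\label{high}
Let $d\ge5$. There is a measurable, translation-covariant family $\phi^t(\al)$,
$t\in\R$, which a.s.\ consists of flat ground states and has these properties.
\begin{itemize}
\item[(a)] $\phi^t_x=\phi^0_x+\lfloor t-U_x\rfloor+1$, where $U=U(\al)$ is
distributed as a labelling of the trees of the uniform spanning forest by
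independent uniform variables on $(0,1)$.
\item[(b)] For each $t$, $\phi^t_N\to\phi^t$ locally in probability, and $\phi^t$
has spatial mean $t$. For each $s$, a.s.\ $\phi^{t+s}(\al+s)=\phi^t(\al)+s$ for all
$t$.
\item[(c)] Almost surely, for all $t$ and all $\delta\in[0,1]$, the edges on which
$\nabla\phi^{t+\delta}\ne\nabla\phi^t$ have density $2p_d\,\delta(1-\delta)$. Here
$p_d>0$ is the probability that two neighbours lie in different trees.
\item[(d)] For a.e.\ $\al$, every flat ground state $\psi$ and every $R$, the sites
$x$ such that $\psi=\phi^t$ on $x+\La_R$ for some $t=t(x)$ have density one.
\item[(e)] Every stationary ground state has gradient $\nabla\phi^\tau(\al)$, for a
random $\tau\in\R/\Z$ which is independent of $\al$.
\end{itemize}
\end{theorem}

We first construct the states on a larger probability space. That they are
functions of $\al$ will be a consequence of the classification. Take the forest $F$
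of (F3) with independent uniform labels $U$, and define $g$ by the first three
lines of (\ref{g}).

\begin{lemma}\label{limit}
The finite-volume forests, labels and flows, together with $\nabla\phi^0_N$,
converge in law to a stationary $(F,U,g,\nabla\phi^0)$. Almost surely $\phi^0$ is
flat and has the certificate $g$.

For $d\ge5$ the heights $\phi^0_N$ also converge jointly, to a stationary
$\phi^0\in L^2$. The configurations $\phi^t=\phi^0+\lfloor t-U\rfloor+1$ are then
flat ground states for the i.i.d.\ uniform disorder $\al=\phi^0\bmod1$, and
\begin{equation}\label{mean}
\|\av_R\phi^t-t\|_2\le CR^{1-d/4}.
\end{equation}
\end{lemma}

\pf{Proof} For fixed $x,y$ we claim that
\[\lim_{L\to\infty}\limsup_{N\to\infty}
\bfP(x,y\mbox{ are joined in $F_N$, but not inside }\La_L)=0 .\]
For $d\le4$ this holds because $F$ is connected. For $d\ge5$, start Wilson's
algorithm with independent walks $S,S'$ from $x,y$. The event requires $S_i=S'_j$
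for some $i+j\ge L-|x|-|y|$. Its probability is therefore bounded by a tail of the
convergent series $C\sum_n n^{1-d/2}$.

By the claim, the partition of a finite set into trees converges jointly with
$F_N$, and so do the connecting paths. These data, with the labels, $\gamma$ and
$\la$, determine the flow (\ref{g}). So the forests, labels and flows converge to
$(F,U,g)$, which is stationary.

By lemma \ref{series} in the Appendix, each gradient of $\phi^0_N$, and for $d\ge5$
each height, is a series of local linear functionals of $\Delta\phi^0_N=\dv g$. The
series converges in $L^2$ uniformly in $N$, and its coefficients have
translation-covariant limits. This gives joint convergence and stationarity. The
identity $\Delta\phi^0=\dv g$ passes to the limit, and so do the bounds
(\ref{bounds}). The first bound and (F1) give flatness. The second, applied to the
disorder $\al-t$, gives (\ref{mean}). As in finite volume,
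$g+\nabla(\phi^t-\phi^0)$ is a certificate for $\phi^t$.\done

\section{Classification of the ground states}

We now compare an arbitrary flat ground state with $\phi^0$. For $d\le4$, $\phi^0$
denotes any function with the gradient constructed above, and the disorder is
$\phi^0\bmod1$.

\begin{lemma}\label{rigid}
Almost surely the following holds for every flat ground state $\psi$, with
$u=\psi-\phi^0$.
\begin{itemize}
\item[(i)] $\sum_{e\subset\La_N}k_e(\nabla u_e)=o(N^d)$.
\item[(ii)] For every $R$, the sites $x$ such that $u_y\ne u_x$ for some
$y\in x+\La_R$ in the tree of $x$ have density zero.
\end{itemize}
\end{lemma}

\pf{Proof} Extend $k_e$ to $\R$ by linear interpolation between the integers. It is
convex and $0\le k_e(z)\le|z|+z^2$. By the computation leading to (\ref{cert}), $u$
minimizes $\sum_ek_e(\nabla u_e)$ under integer changes at finitely many sites. It
then also does so under real changes at finitely many sites. Indeed, if $\omega$ is
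uniform on $[0,1)$, then $\nabla\lfloor v+\omega\rfloor_e$ has mean $\nabla v_e$
and takes at most two consecutive values, so that
$\bfE_\omega k_e(\nabla\lfloor v+\omega\rfloor_e)=k_e(\nabla v_e)$.

Take $0\le\ze\le1$ with $\ze=1$ on $\La_N$, $\ze=0$ outside $\La_{2N-1}$ and
$|\nabla\ze|\le1/N$. Let $v=(1-\ze^2)u$. On an edge $xy$ put
$\theta=\frac12(\ze_x^2+\ze_y^2)$ and $\bar u=\frac12(u_x+u_y)$. Then
\[\nabla v=(1-\theta)\nabla u-\bar u\,\nabla(\ze^2),\qquad
|\nabla(\ze^2)|\le2\sqrt\theta/N .\]
Where $\theta>0$, convexity gives
\[k_e(\nabla v)\le(1-\theta)k_e(\nabla u)
+\theta k_e\Big(\frac{-\bar u\nabla(\ze^2)}{\theta}\Big)
\le(1-\theta)k_e(\nabla u)+\frac{2|\bar u|}N+\frac{4\bar u^2}{N^2}.\]
By the minimality of $u$,
\[\sum_{e\subset\La_N}k_e(\nabla u_e)\le
C\sum_{x\in\La_{2N}}\Big(\frac{|u_x|}N+\frac{u_x^2}{N^2}\Big).\]
Since $u$ is flat, this proves (i).

Call $x$ {\em $L$-regular} if each $y\in x+\La_R$ in its tree is joined to $x$ by a
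path of $F$ inside $x+\La_L$ on which $|g|\le\frac12-\frac1L$. By the ergodic
theorem the other sites have a density, and it decreases to zero a.s.\ as
$L\to\infty$. If $x$ is $L$-regular and as in (ii), then by (\ref{slack}) the edges
in $x+\La_L$ contribute at least $1/L$ to the sum in (i). Hence such sites have
density zero. The null sets used here do not depend on $\psi$.\done

\subsection{Dimensions two, three and four}

\pf{Proof of theorem \ref{low}} There is only one tree. So lemma \ref{rigid}(ii)
says that every flat ground state has gradient $\nabla\phi^0$ outside a set of
density zero.

The set of gradients of flat ground states depends on $\al$ only through
$a=\nabla\al\bmod1$. Take two copies of the limit in lemma \ref{limit} which are
conditionally independent given $a=\nabla\phi^0\bmod1$. They are jointly
stationary, and their gradients differ on a set of density zero. Hence the
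gradients agree a.s.\ on each edge. This means that $\nabla\phi^0$ is a measurable
function $\eta$ of $a$. It is covariant by stationarity, and (b) follows.

Statement (c) follows from (b), since a stationary set of density zero is a.s.\
empty. By (F2), applied to $a$, we have $\nabla\phi^0_N\to\eta$ in probability, and
the differences are integers. With probability tending to one the endpoints of $e$
lie in one tree of $F_N$, and then $(\nabla\phi^t_N)_e$ does not depend on $t$.
This proves (a).\done

\subsection{Dimensions five and higher}

Now there are infinitely many trees, and lemma \ref{rigid} leaves one free integer
for each. We have to show that these integers are governed by a single angle. The
energy only constrains trees which touch, so we need to know that enough of them
do.

\begin{lemma}\label{colour}
Let $d\ge5$. For a.e.\ $F$ the following holds for every colouring
$c:\Z^d\to\{0,1,2\}$. Suppose that the edges of $F$ with differently coloured
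endpoints have density zero, and that so do the lattice edges joining colour $1$ to
colour $2$. Then for every $R$, the sites $x$ for which $x+\La_R$ contains both
colours $1$ and $2$ have density zero.
\end{lemma}

\begin{lemma}\label{window}
Let $d\ge5$. The family $\phi^t$ of lemma \ref{limit} a.s.\ has the property stated
in theorem \ref{high}(d).
\end{lemma}

\pf{Proof of lemma \ref{colour}} Describe $F$ by an arrow at each site, pointing
along its tree towards the end. By ergodicity, the empirical measures of a.e.\ $F$
converge to the law of $F$. Suppose that some $c$ violates the lemma for such an
$F$. A suitable limit point of the empirical measures of $(F,c)$ is then the law of
a stationary coloured uniform spanning forest with three properties. The colour is
constant on trees, the colours $1$ and $2$ are never adjacent, and with positive
probability both occur. We exclude this by an entropy argument in the spirit of
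\cite{LR}.

Call a finite set $W$ {\em closed} if no arrow points into it from outside. Let $Y$
be the configuration of arrows in $W$ if $W$ is closed, and a dummy symbol
otherwise. In a wired spanning tree, the arrows in a closed set may be replaced by
any arrows which form no cycle in that set, and the result is again a wired
spanning tree. Being closed is a local event, so this passes to the limit: given
that $W$ is closed, $Y$ is uniform over these choices and independent of the arrows
outside $W$. We claim that $Y$ is then also independent of the colours on
$\partial W$.

Choose $n$ translates $W_i$ of $W$, with $n$ of order $N^d$, such that the sets
$W_i\cup\partial W_i$ are disjoint and contained in $\La_N$. Let $D_i$ be the
indicator that $W_i$ is closed, and let $Y_i$ be the corresponding translate of
$Y$. Let $Z$ list all arrows in $\La_N$ outside the closed $W_i$, and let $K$ list
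the colours on $\partial\La_N$. Given $Z$, the $Y_i$ are independent, and the law
of $Y_i$ depends only on $D_i$. The path of arrows from a site of $\partial W_i$
reaches $\partial\La_N$ without entering a closed $W_j$. So $Z$ and $K$ determine
the colours on $\partial W_i$. In terms of conditional mutual information,
\[\sum_{i=1}^nI(Y_i;c|_{\partial W_i}\mid D_i)\le\sum_{i=1}^nI(Y_i;K\mid Z)
\le I(Y_1,\dots,Y_n;K\mid Z)\le|\partial\La_N|\log3 .\]
By stationarity the terms on the left are equal and do not depend on $N$. Letting
$N\to\infty$ shows that they vanish, which is the claim.

Now choose a box which contains both colours with positive probability. The sites
whose path of arrows meets this box form a closed connected set. It is finite
because the trees have one end. Hence there is a deterministic finite connected
$W$, with sites $x,y\in\partial W$, such that with positive probability $W$ is
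closed, $c_x=1$ and $c_y=2$. By the claim, there is then also positive probability
that in addition all paths of arrows from $W$ leave it at $x$. In that case all of
$W$ has colour $1$, and $W$ is adjacent to $y$. This is a contradiction.\done

\pf{Proof of lemma \ref{window}} Let $\psi=\phi^0+u$ be a flat ground state, and
put $w=U+u$. Then
\begin{equation}\label{w}
\psi_x=\phi^t_x\quad\Longleftrightarrow\quad w_x-1\le t<w_x .
\end{equation}
So we must show that the windows $x+\La_R$ on which $\max w-\min w\ge1$ have
density zero.

First, the edges with $|\nabla w|\ge1$ have density zero. For endpoints in one tree
this is lemma \ref{rigid}(ii). If instead $U_x<U_y$, then
$k_{xy}(n)=\frac12n(n-1)$. At $n=u_x-u_y$ this is at least $1$ unless
$n\in\{0,1\}$, that is, unless $|w_x-w_y|<1$. So lemma \ref{rigid}(i) applies.

Fix $0<\ep<\frac12$ and divide the circle $\R/4\Z$ into finitely many arcs of
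length at most $\ep/2$. For two arcs $J_1,J_2$ at distance at least $1$, give $x$
the colour $i$ if $w_x\bmod4\in J_i$, and the colour $0$ otherwise. This colouring
satisfies the hypotheses of lemma \ref{colour}. Hence the windows containing two
values of $w$ at distance at least $1+\ep$ in $\R/4\Z$ have density zero.

Consider a window with $|\nabla w|<1$ on all edges and $\max w-\min w\ge1+\ep$.
Along a path from the minimum to the maximum we find a value which exceeds the
minimum by an amount in $[1+\ep,2+\ep)$. These two values have distance at least
$1+\ep$ in $\R/4\Z$. So such windows have density zero.

It remains to treat the windows with $\max w-\min w\in[1,1+\ep)$. If the two
extremal sites lie in one tree, lemma \ref{rigid}(ii) applies. Otherwise the window
meets two trees whose labels are within $\ep$ in $\R/\Z$. The density of those
windows does not depend on $\psi$, and tends to zero a.s.\ as $\ep\to0$.\done

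\pf{Proof of theorem \ref{high}} Take two copies $\phi,\tilde\phi$ of the limit in
lemma \ref{limit}, conditionally independent given $\al$, and fix $t$. By lemma
\ref{window} and joint stationarity, $\tilde\phi^t$ a.s.\ agrees on each $\La_R$
with some $\phi^s$. Since $\phi^s$ increases with $s$, the difference
$\tilde\phi^t-\phi^t$ does not change sign. By (\ref{mean}),
\[\bfE|\tilde\phi^t_0-\phi^t_0|=\bfE|\av_R(\tilde\phi^t-\phi^t)|
\le CR^{1-d/4}\to0 .\]
So $\phi^t$ is a function of $\al$ for each rational $t$. Hence so are $U$ and the
whole family, and they are covariant by stationarity. This gives (a) and (d).

The convergence in (b) follows from (F2), and the value of the spatial mean from
(\ref{mean}). The rotation identity is inherited from finite volume.

For (c), the two gradients differ on $xy$ if and only if exactly one of $U_x,U_y$
lies in $(t,t+\delta]$ modulo $1$. This has probability $2p_d\delta(1-\delta)$, and
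$p_d>0$ by (F3). The ergodic theorem gives the density for rational $t,\delta$. The
general case follows by approximation, because the sites with label in a short arc
have small density.

For (e), let $\psi$ be a stationary ground state and define $w$ as before. By (d)
and stationarity, a.s.\ $\sup w-\inf w\le1$ on all of $\Z^d$. The variable
$\tau=\inf w\bmod1$ is a translation-invariant function of $(\al,\nabla\psi)$. As
$\al$ is ergodic, $\tau$ is independent of $\al$. In particular, a.s.\ no label
equals $\tau$, so the infimum is not attained. Now (\ref{w}) holds at every site
with $t=\inf w$.\done

\appendix
\section{Fluctuation estimates}

Here $\phi$ is the ground state in $\La_N$, with either zero or periodic boundary
conditions. In the periodic case it is a.s.\ unique up to the exact symmetry,
because ties confine $\al$ to countably many hyperplanes. We write
$f\cdot\phi=\sum_xf_x\phi_x$ and $\|\nabla s\|^2=\sum_e(\nabla s_e)^2$, while
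$\|\cdot\|_2$ is the norm of $L^2(\bfP)$. The first lemma is the Imry-Ma argument,
in the form used in \cite{DEHP}.

\begin{lemma}\label{IM}
For every deterministic real $s$ supported in $\La_N$,
\[\|s\cdot\Delta\phi\|_2\le C\|\nabla s\|\,|\supp s|^{1/4}.\]
\end{lemma}

\pf{Proof} Let ${\cal E}(\al)$ be the minimal energy. Since $\phi\pm s$ is a
configuration for $\al\pm s$, we have
${\cal E}(\al\pm s)\le{\cal E}(\al)\pm s\cdot\Delta\phi+\frac12\|\nabla s\|^2$.
Therefore
\[|s\cdot\Delta\phi|\le\tfrac12\|\nabla s\|^2
+\max_\pm|{\cal E}(\al)-{\cal E}(\al\pm s)| .\]
Minimality at a single site gives $|\Delta\phi|\le d$. So changing one $\al_x$
changes ${\cal E}$ by at most $C$. Given the disorder outside $\supp s$, the
variables ${\cal E}(\al)$ and ${\cal E}(\al\pm s)$ have the same law. By the
Efron-Stein inequality its variance is at most $C|\supp s|$. Thus
$\|s\cdot\Delta\phi\|_2\le\frac12\|\nabla s\|^2+C|\supp s|^{1/2}$. Apply this to a
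multiple of $s$ and optimize.\done

\begin{lemma}\label{series}
Fix $x$ and $R\ge1$, and let $N\ge4(|x|+R)$. Let $f\cdot\phi$ be the average over
$|y-x|<R$ of either
\begin{itemize}
\item[(G)] the gradient of $\phi$ in one coordinate direction, with $\nu=d-1$, or
\item[(H)] the height $\phi_y$, for $d\ge5$ and zero boundary values, with
$\nu=d-2$.
\end{itemize}
Then $f\cdot\phi=\sum_{j\ge0}s_j\cdot\Delta\phi$, where $s_j$ is supported in
$|y-x|\le2^{j+2}R$ and
\[\|s_j\cdot\Delta\phi\|_2\le C(2^jR)^{3d/4-1-\nu}.\]
For zero boundary values, $s_j(y)$ converges as $N\to\infty$ to a function of
$y-x$. In particular, in the two respective cases,
\begin{equation}\label{bounds}
\|\av_R\nabla\phi\|_2\le CR^{-d/4},\qquad\|\av_R\phi\|_2\le CR^{1-d/4}.
\end{equation}
\end{lemma}

\pf{Proof} Solve $\Delta s=f$ with zero boundary values, or on the torus with mean
zero. Then $f\cdot\phi=s\cdot\Delta\phi$. We have $\sum|f|\le CR^{d-2-\nu}$ and
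\[|s(y)|\le C(R+|y-x|)^{-\nu}.\]
To see the last bound, let $G$ be the fundamental solution of $\Delta$ on $\Z^d$.
It satisfies $|\nabla G(y)|\le C(1+|y|)^{1-d}$ and, for $d\ge3$,
$0\le G(y)\le C(1+|y|)^{2-d}$ \cite{LL}. The Green function of the box is
$G(y-z)-\bfE_yG(S_T-z)$, where $S_T$ is the exit point of a random walk from $y$.
This gives the bound for the box, and also shows that $s\to G*f$ pointwise. The
Green function of the torus obeys the same standard gradient bound as $G$.

Put $r_j=2^jR$ and take a partition of unity $\ze_j$, depending only on the distance
to $x$, such that $|\nabla\ze_j|\le C/r_j$, $\ze_j$ vanishes beyond distance
$4r_j$, and for $j\ge1$ it vanishes within distance $r_j$. Let $s_j=\ze_js$.
Summation by parts gives
\[\|\nabla s_j\|^2=\sum_{yz}s(y)s(z)\big(\ze_j(y)-\ze_j(z)\big)^2
+\sum_y\ze_j(y)^2s(y)f(y)\le Cr_j^{d-2-2\nu},\]
where the second sum vanishes for $j\ge1$. Lemma \ref{IM} completes the
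proof.\done

\section{Stochastic symmetry breaking for $d\ge5$}

Let $\eta_N$ be the gradient of the ground state of (\ref{H}) in $\La_N$ with
periodic boundary conditions. The Aizenman-Wehr metastate \cite{AW,NS2} is obtained
by conditioning the limit law of $(\al,\eta_N)$ on $\al$. The next theorem is a
nearest-neighbour, zero-temperature counterpart of the metastate theorems of
\cite{BvEN,vES}.

\begin{theorem}\label{meta}
If $2\le d\le4$, then $\eta_N\to\eta(\al)$ locally in probability. If $d\ge5$, then
\[(\al,\eta_N)\stackrel{\cal D}{\longrightarrow}(\al,\nabla\phi^\tau(\al)),\]
with $\tau$ uniform on $\R/\Z$ and independent of $\al$. Moreover, for $d\ge5$ and
a.e.\ $\al$, every $\nabla\phi^t(\al)$ is a limit point of the sequence
$\eta_N(\al)$.
\end{theorem}

\pf{Proof} By lemma \ref{series} the laws of $(\al,\eta_N)$ are tight. Every limit
point is translation invariant and square integrable. It is carried by gradients of
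ground states, since the defining conditions are closed. These ground states are
flat by (\ref{bounds}) and (F1). For $d\le4$ we conclude by theorem \ref{low}(c)
and (F2).

For $d\ge5$, theorem \ref{high}(e) shows that a limit point is the law of
$(\al,\nabla\phi^\tau(\al))$ with $\tau$ independent of $\al$. Since
$\eta_N(\al+s)=\eta_N(\al)$, it is also the law of
\[(\al+s,\nabla\phi^\tau(\al))=(\al+s,\nabla\phi^{\tau+s}(\al+s)).\]
By theorem \ref{high}(c), the disorder and the gradient determine the angle modulo
$1$. So $\tau+s$ has the law of $\tau$ for every $s$, and $\tau$ is uniform.

Fix $R$ and an interval $J\subset[0,1]$ with distinct rational endpoints. Let $E_N$
be the event that $\eta_N=\nabla\phi^t$ on $\La_R$ for some $t\in J$. Represent
$\al_x$ in $[0,1)$, and let $Y_N$ be the integer vector
$(\eta_N-\nabla\al)|_{\La_R}$. Because the law of $\al$ does not depend on $N$, the
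probability $\bfP(Y_N=y,\ \al\in D)$ converges to its limiting counterpart for
every $y$ and every measurable $D$. Summing over $y$, Fatou's lemma gives
\[\liminf_N\bfP(E_N\cap\{\al\in D\})\ge|J|\,\bfP(\al\in D).\]
If $D$ is the set on which $E_N$ fails for all $N\ge N_0$, the left side is zero.
Hence a.s.\ $E_N$ occurs infinitely often, for all $R$ and $J$. For any $t$, the
restriction of $\phi^s$ to $\La_R$ is constant for $s$ in some interval
$[t,t+\ep)$. Choosing $J$ inside this interval and using a diagonal argument shows
that $\nabla\phi^t$ is a limit point.\done

\end{document}
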